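# Universal formulas on the whole line

Claude

*Autonomous unpublished manuscript*

**Abstract.** One elementary formula with adjustable constants can approximate every continuous function on a segment. On the whole real line, Laczkovich and Ruzsa obtained uniform approximation by analytic elementary functions only for targets whose derivative is bounded by an iterated exponential. We determine whether such a restriction is needed, and find that the answer depends on the branch of the logarithm. For formulas built from the real functions exp, ln, sin and arcsin it is needed: they obey iterated exponential bounds outside a set of small measure, and so are not dense in $C(\mathbb R)$. If one complex logarithm may be continued along the line, as in Liouville's definition of elementary functions, the restriction disappears. We give an explicit analytic formula of this kind, with four parameters, that approximates every continuous function within every positive continuous error bound.

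## 1 Introduction

Call an explicit expression with finitely many real parameters *universal* on a set if its instances uniformly approximate every continuous function there. Several such expressions are known on a segment. That of Boshernitzan [3] contains an integral, and that of Yarotsky [10] is a fixed neural network with activations $\sin$ and $\arcsin$. The whole line is harder, because one choice of parameters must follow a target that can grow or oscillate arbitrarily fast.

The main results on the line are due to Laczkovich and Ruzsa [6]. They consider functions built by arithmetic and composition from constants, $\exp$, $\ln$, $\sin$, and $\arcsin$ restricted to $(-1,1)$. Write $e_0(t)=t$ and $e_{h+1}(t)=\exp e_h(t)$. They prove that these functions uniformly approximate every differentiable $f$ such that, for some $h$,
$$|f'(x)|\le e_h(|x|),\qquad x\in\mathbb R. \tag{1}$$
To reach all continuous $f$ they enlarge the class in one of two ways. One is to allow integration. The other is to allow $\arcsin$ on the closed interval $[-1,1]$, which gives up analyticity, as $\arcsin(\sin x)$ shows.

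Later, Bournez and Pouly [4] approximated every continuous function within an arbitrary error $\varepsilon(x)>0$ by analytic solutions of one polynomial differential equation, strengthening a theorem of Rubel [9]. They estimate the dimension of their system at over three hundred, and its solutions are not given in closed form.

These results leave a question to which we know no later answer: *can every continuous function on $\mathbb R$ be uniformly approximated by analytic elementary functions?*

A related work is Yarotsky's analysis of formulas on a segment [11]. There, universality is excluded by polynomial constraints that come from the transcendental structure of the formula and hold whatever its frequencies are. Interpolating power, in turn, comes from a sine with a non-polynomial phase.

The constraints of [11, Theorem 5] relate the values of a formula with one transcendental layer along an arithmetic progression. They cannot extend literally to deeper formulas, which can be universal on a segment. Our constraints apply one layer at a time. They have coefficients computed by the formula itself, and we use them on very short progressions.

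As in the works above, parameters are exact real numbers. Nothing here is meant as a numerical method.

**Our contribution.** We answer the question for both standard meanings of "elementary" (Section 2).

1. We introduce growth classes that tolerate a controlled exceptional set (Section 3). Using polynomial constraints, we show that division preserves these classes after a transcendental layer is added (Section 4).
2. We deduce that every elementary function in the sense of [6] coincides, outside a set of arbitrarily small measure, with a function satisfying (1). The answer for this class is therefore negative, and for differentiable convex targets (1) is necessary as well as sufficient. Adding special functions such as erf or Airy functions does not help (Section 5).
3. We construct a formula in which the accuracy is a second variable, and one parameter serves all accuracies (Section 6). This reduces approximation on the line to fast growth.
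4. We obtain arbitrarily fast growth from one winding number, so the answer is positive for elementary functions in the sense of Liouville. One inverse function has the same effect (Section 7).

A letter after a theorem number points to the appendix containing its proof.

## 2 Classes of elementary functions

A *real formula* is a finite list of functions $\mathbb R\to\mathbb R$. Each entry is one of the following:

- the variable $x$ or a constant;
- a sum, product or quotient of two earlier entries, where the denominator has no zeros;
- a composition $\varphi\circ w$, where $\varphi$ is $\exp$, $\sin$, $\ln$ or $\arcsin$, and $w$ is an earlier entry with values in $\mathbb R$, $\mathbb R$, $(0,\infty)$ or $(-1,1)$, respectively.

Let $\mathcal E$ be the class of entries of real formulas. These are the everywhere defined elementary functions of [6]. The class contains $\cos$ and $\arctan$ and is closed under differentiation. The *height* of an entry is the largest number of exponentials along a chain of dependencies ending in it. Entries of height at most $h$ form the class $\mathcal E_h$.

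A *complex formula* is a list of functions $\mathbb R\to\mathbb C$ built in the same way from $x$, complex constants, arithmetic, $\exp$, and continuous logarithms of earlier entries without zeros. Let $\mathcal L$ be the class of real-valued entries of complex formulas. Its members are elementary in the sense of Liouville [8]. We have
$$\mathcal E_0\subset\mathcal E_1\subset\dots\subset\mathcal E\subset\mathcal L,$$
and all these functions are real analytic on $\mathbb R$.

Each operation of a real formula depends only on the current values of its inputs. A continuous logarithm also records how many times its argument has wound around zero.

## 3 Small denominators

A formula without trigonometric functions is eventually bounded by an iterated exponential (Hardy [5]). Sines destroy this bound, as Basu, Bose and Vijayaraghavan observed [2]. We need a version of their example with two frequencies. For irrational $\alpha,\beta$ put
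$$q_\alpha(x)=\sin^2\pi x+\cos^2\pi\alpha x,\qquad S=\frac1{q_\alpha}+\frac1{q_\beta}. \tag{2}$$
The denominators have no zeros, so $S\in\mathcal E_0$.

**Lemma 1.** *For any function $T:\mathbb N\to\mathbb R$ there are irrational $\alpha,\beta$ and integers $1=n_1<n_2<\dots$ such that $S(n_k)\ge T(n_{k+1})$ for all $k$.*

*Proof.* Take integers $p_1=1$, $p_2=2$ and $p_{k+1}\ge2p_k$, and set
$$n_k=2^{p_k-1},\qquad \alpha=\sum_{k\text{ odd}}2^{-p_k},\qquad \beta=\sum_{k\text{ even}}2^{-p_k}.$$
These binary expansions are not eventually periodic, so $\alpha$ and $\beta$ are irrational. For odd $k$, the number $\alpha n_k$ is within $2^{p_k-p_{k+2}}$ of $\mathbb Z+\frac12$. For even $k$ the same holds for $\beta n_k$. Hence $S(n_k)\ge\pi^{-2}4^{p_{k+2}-p_k}$. It remains to choose each $p_{k+2}$ large enough after $p_{k+1}$ has been fixed. ∎

Thus the peaks of $S$ can be arbitrarily high. On the other hand,
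$$\Big(1+\frac1{4\pi^2}\frac{d^2}{dx^2}\Big)\Big(1+\frac1{4\pi^2\alpha^2}\frac{d^2}{dx^2}\Big)q_\alpha=1, \tag{3}$$
however well $\alpha$ is approximated by rationals. So $q_\alpha$ and its derivatives cannot all be small at one point, and the peaks must be narrow. This suggests the following definition.

Let $\mathcal M$ be the field of quotients of complex-valued real analytic functions on $\mathbb R$. It is a differential field with constants $\mathbb C$. We write $u\in\mathcal B_h$ if $u\in\mathcal M$ and there is $C>0$ with the following property.

> For every $R\ge2$ one can remove from $[-R,R]$ at most $e_h(R^C)$ intervals of total length at most $1/R$, so that on the remaining set $u$ has no poles and $|u|\le e_h(R^C)$.

Induction on $h$ shows that for all $C,k>0$ there is $C'$ with
$$(2e_h(R^C))^k\le e_h(R^{C'}),\qquad R\ge2. \tag{4}$$
By applying the definition with a power of $R$ in place of $R$, we can give finitely many functions in $\mathcal B_h$ a common exceptional set of length at most $1/(2R)$. In particular, $\mathcal B_h$ is a ring. Also $\mathcal B_h\subset\mathcal B_{h+1}$.

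## 4 Polynomial constraints for one layer

The difficulty is division. It is overcome by a general form of (3), which is a standard fact of differential algebra.

**Theorem 1** (see [7, Definitions 1.15, 1.21 and Proposition 1.22]). *Let $K\subset\mathcal M$ be a differential field containing $\mathbb C$. Let $Y$ be an invertible matrix over $\mathcal M$ such that $Y'=AY$, where $A$ has entries in $K$. Put $P=K[Y_{ij},1/\det Y]$. Then for every nonzero $u\in P$ there are $m$ and $a_0,\dots,a_m\in P$ with*
$$a_0u+a_1u'+\dots+a_mu^{(m)}=1. \tag{5}$$

Indeed, the field $K(Y)$ generated by the entries of $Y$ has no new constants. By the cited proposition it is a Picard–Vessiot field, and $P$ is its Picard–Vessiot ring. This ring has no nonzero proper ideal closed under differentiation. The derivatives of $u$, together with $u$, therefore generate the unit ideal.

The constraint (5) prevents $u$ from being very small at all points of a short arithmetic progression. This yields our inductive step.

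**Theorem 2 (A).** *In the setting of Theorem 1, suppose that $K\subset\mathcal B_h$, and that $1/\det Y$ and the entries of $Y$ belong to $\mathcal B_h$. Then $K(Y)\subset\mathcal B_h$.*

## 5 Real formulas

We now apply Theorem 2 to each operation of a formula in turn.

**Theorem 3 (B).** *Let $g\in\mathcal E_h$ be nonzero. Then $g$, $1/g$ and all derivatives of $g$ belong to $\mathcal B_h$.*

*This remains true if the formula may also apply real solutions of monic linear differential equations with rational coefficients, each on an open interval free of poles of the coefficients. Each such operation counts as one exponential in the height.*

The second statement covers erf, Airy functions, Bessel functions on $(0,\infty)$ and hypergeometric functions on $(0,1)$. The bound is sharp, since $e_h(x^k)\in\mathcal E_h$ for every $k$. Lemma 1 shows that the exceptional set cannot be omitted.

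**Theorem 4 (C).**

1. *For every $g\in\mathcal E_h$ and $\eta>0$ there are $C$ and a smooth function $\tilde g$, equal to $g$ outside a set of measure less than $\eta$, such that $|\tilde g'(x)|\le e_h((|x|+2)^C)$ for all $x$.*
2. *A differentiable convex function $f$ is a uniform limit of functions from $\mathcal E$ if and only if it satisfies (1) for some $h$.*
3. *Let $T$ be differentiable and convex, with $T(x)/e_h(x)\to\infty$ as $x\to+\infty$ for every $h$. Then $\sup_{\mathbb R}|g-\sin T|\ge1$ for every $g\in\mathcal E$.*

So $\mathcal E$ fails to approximate even some bounded continuous functions: no real formula, of any size, approximates $\sin T$ better than zero does. Statement 1 and the theorem of [6] together show that $\mathcal E$ and the class of functions satisfying (1) have the same closure under convergence in measure on $\mathbb R$.

## 6 Sines with non-polynomial phases

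By [11, Theorem 8], a sine with a non-polynomial analytic phase can fit arbitrary data on a finite set. On the line we need infinitely many values at once. We get them from the standard interpolation property of lacunary sequences.

**Lemma 2.** *Let $\lambda_1\ge1$ and $\lambda_{k+1}\ge e^{a_k}\lambda_k$, where $a_k\ge1$. For any $c_k\in[-1,1]$ there is $\omega\in[0,10]$ such that $|\sin(\omega\lambda_k)-c_k|\le10e^{-a_k}$ for all $k$.*

*Proof.* Choose $\theta_k\in[0,2\pi)$ successively so that $\lambda_k\sum_{l\le k}\theta_l/\lambda_l\equiv\arcsin c_k\pmod{2\pi}$. Put $\omega=\sum_l\theta_l/\lambda_l$. Since $2\pi/(1-e^{-1})<10$, we have $\omega\le10$ and $\lambda_k\sum_{l>k}\theta_l/\lambda_l\le10e^{-a_k}$. ∎

We combine this with approximate rounding and a partition of unity, following the general pattern of earlier universal formulas [3, 6, 10]. Put
$$r(y,s)=y-\frac1\pi\arctan\frac{\sin2\pi y}{1+e^{-s^6}+\cos2\pi y},\qquad L(a,b)=a\sin\big(\omega e^{a^4+ab}\big),$$
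and
$$U(x,s;\omega)=\sum_{y\in\{s,\,s+\frac12\}}\ \sum_{z\in\{sx,\,sx+\frac12\}}\cos^2(\pi y)\cos^2(\pi z)\,L\big(r(y,s),r(z,s)\big). \tag{6}$$
This is a real formula, defined for all $x,s,\omega$.

**Theorem 5 (D).** *There is an absolute constant $s_0$ with the following property. For every $f\in C(\mathbb R)$ there is $\omega$ such that*
$$|U(x,s;\omega)-f(x)|\le e^{-s/2}+\max_{|t-x|\le2(1+|x|)/s}|f(t)-f(x)|$$
*whenever $s\ge s_0+2|x|+\max_{|t-x|\le1}|f(t)|$.*

The point is that $\omega$ does not depend on $s$. Given a continuous $\varepsilon>0$, there is therefore a nondecreasing function $T$ on $[0,\infty)$ such that
$$|U(x,s;\omega)-f(x)|<\varepsilon(x)\quad\text{whenever } s\ge T(|x|). \tag{7}$$
Any sufficiently large function $s=s(x)$ can be substituted here, however irregular it is.

## 7 Winding numbers and inverse functions

It remains to build a function that is large everywhere. Peaks like those of Lemma 1 can be accumulated by solving a differential equation, as in [1, 4]. We accumulate them with a winding number.

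With $S$ from (2), consider the plane curve
$$\zeta(t)=e^{i(S(t)+\gamma)}+e^{\sin2\pi t}.$$
It can vanish only at points of $\frac12\mathbb Z$, so it has no zeros for all $\gamma$ outside a countable set. Let $\Phi$ be its continuous argument, with $\Phi(0)\in(-\pi,\pi]$. Then $\Phi=(\log\zeta-\log\bar\zeta)/(2i)$ belongs to $\mathcal L$.

As $t$ approaches an integer from the left, the first term of $\zeta$ dominates, and the curve winds while $S$ rises. Just after the integer the second term dominates, so the curve does not unwind while $S$ falls.

**Theorem 6 (E).** *For every $f\in C(\mathbb R)$ and every continuous $\varepsilon:\mathbb R\to(0,\infty)$ there are $\alpha,\beta,\gamma,\omega$ such that*
$$G(x)=U\big(x,\Phi(1+x^2);\omega\big) \tag{8}$$
*belongs to $\mathcal L$ and satisfies $|G(x)-f(x)|<\varepsilon(x)$ for all $x\in\mathbb R$.*

Theorem 3 limits how fast a real formula can grow, but not how slowly. This gives a second route to universality.

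**Theorem 7 (F).** *There is a real formula $\psi$ with three parameters with the following property. For every nondecreasing $T$, the parameters can be chosen so that $\psi$ is an increasing analytic diffeomorphism of $\mathbb R$ and $\psi^{-1}(t)\ge T(t)$ for $t\ge1$. Consequently, the functions $U(x,\psi^{-1}(1+x^2);\omega)$ also approximate every continuous function within every positive continuous error bound.*

## 8 Discussion

**The role of the branch.** Theorem 1 applies equally well to a continuous complex logarithm. What fails for $\mathcal L$ is the hypothesis of Theorem 2 on the size of the new entries. The principal argument is bounded, whereas a continuous argument can accumulate an arbitrarily large amount inside the exceptional set and keep it afterwards.

**Differential equations.** We have $\Phi'=\operatorname{Im}(\zeta'/\zeta)\in\mathcal E$, so (8) can also be written as a real formula of fixed depth with one integral. By [6], all functions given by such formulas satisfy one nontrivial algebraic differential equation. Rubel's approximation theorem [9] thus holds for an equation whose approximating solutions are both analytic and elementary.

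**Integration in finite terms.** A real rational function without real poles has an antiderivative in $\mathcal E$. This does not extend to elementary integrands that are integrable in Liouville's sense. For suitable parameters, $\Phi$ outgrows every $e_h$ (Appendix E). Then $\Phi'\in\mathcal E$ has an antiderivative in $\mathcal L$, but by Theorem 3 none in $\mathcal E$.

**The uniform closure.** We have identified the closure of $\mathcal E$ in measure, and the differentiable convex functions in its uniform closure. We do not describe the whole uniform closure. That would require knowing which shapes and positions the narrow peaks can have.

## A Proof of Theorem 2

The ring $P$ is contained in $\mathcal B_h$ and is closed under differentiation. It suffices to show that $1/u\in\mathcal B_h$ for each nonzero $u\in P$. Fix a constraint (5) for $u$, with $m\ge1$.

**Step 1: Short intervals.** Choose $C$ large, independently of $R\ge2$, and put $\Lambda=e_h(R^C)$, so that $\Lambda\ge\max(R,4(m+1))$. Remove from $[-R,R]$ at most $\Lambda$ intervals of total length at most $1/(2R)$, so that on the remainder
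$$a_0,\dots,a_m,\quad u,u',\dots,u^{(m+1)}$$
have no poles and are bounded by $\Lambda$. The remainder has at most $\Lambda+1$ components. Cut it into intervals $J$ of length at most $\Lambda^{-3}$, using at most $2R\Lambda^3+\Lambda+1\le4\Lambda^4$ of them.

**Step 2: A large derivative.** Fix $J$ and a point in it. By (5), at this point
$$|u^{(j)}|\ge\frac1{(m+1)\Lambda}\ge4\Lambda^{-2}$$
for some $j\le m$. For $v=\operatorname{Re}u$ or $v=\operatorname{Im}u$ we then have $|v^{(j)}|\ge2\Lambda^{-2}$ at the same point. Since $|v^{(j+1)}|\le\Lambda$ on $J$, it follows that
$$|v^{(j)}|\ge\Lambda^{-2}\quad\text{throughout }J.$$

**Step 3: Arithmetic progressions.** We use the classical finite-difference estimate for sublevel sets. Put $\tau=\Lambda^{-9m-2}$ and $Z=\{x\in J:|v(x)|\le\tau\}$. If $j=0$, then $Z$ is empty.

Let $j\ge1$. By Rolle's theorem, $v$ takes each of the values $\pm\tau$ at most $j$ times on $J$. Every component of $Z$ other than $J$ itself contains such a point. Hence $Z$ has at most $2m$ components.

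Suppose that a component contains a progression $x,x+\delta,\dots,x+j\delta$ with $\delta>0$. For some $\xi\in J$,
$$\delta^j\Lambda^{-2}\le\delta^j|v^{(j)}(\xi)|=\Big|\sum_{k=0}^j(-1)^{j-k}\binom jk v(x+k\delta)\Big|\le2^j\tau.$$
Thus $\delta\le2\Lambda^{-9}$, and each component has length at most $2m\Lambda^{-9}\le\Lambda^{-8}$.

**Step 4: Counting.** Over all $J$ there are at most $8m\Lambda^4\le2\Lambda^5$ such components. Their total length is at most $2\Lambda^{-3}\le1/(2R)$. Remove them too.

Altogether we have removed at most $\Lambda+2\Lambda^5$ intervals of total length at most $1/R$. On the remainder, $|1/u|\le\Lambda^{9m+2}$. By (4), $1/u\in\mathcal B_h$. ∎

## B Proof of Theorem 3

**Step 1: Operations as linear systems.** To $\exp$, $\sin$, $\ln$ and $\arcsin$ we attach the matrices
$$(e^t),\quad\begin{pmatrix}\cos t&\sin t\\-\sin t&\cos t\end{pmatrix},\quad\begin{pmatrix}1&\ln t\\0&1\end{pmatrix},\quad\begin{pmatrix}1&\arcsin t\\0&(1-t^2)^{-1/2}\end{pmatrix}.$$
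Each such matrix $Y_\varphi$ is invertible on the domain of $\varphi$. It satisfies $Y_\varphi'=A_\varphi Y_\varphi$, where $A_\varphi$ is rational and has no poles in that domain. If an admissible argument $w$ lies in a differential field $K$, then $Y=Y_\varphi\circ w$ satisfies $Y'=w'A_\varphi(w)Y$, a system over $K$.

**Step 2: Induction along the formula.** Sort the entries $g_1,g_2,\dots$ by height, keeping the original order among entries of equal height. Every entry still follows its inputs. Let $h_i$ be the height of $g_i$. We construct increasing differential fields $K_i$ with
$$g_i\in K_i\subset\mathcal B_{h_i}.$$

Start with $K_0=\mathbb C(x)$. It lies in $\mathcal B_0$, by Theorem 2 with $K=\mathbb C$ and $Y=\left(\begin{smallmatrix}1&x\\0&1\end{smallmatrix}\right)$. If $g_i$ is $x$, a constant or the result of an arithmetic operation, put $K_i=K_{i-1}$.

If $g_i=\varphi\circ w$, put $K_i=K_{i-1}(Y)$ with $Y$ from Step 1. By Theorem 2, we only have to check that the entries of $Y$ and $1/\det Y$ lie in $\mathcal B_{h_i}$.

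- For $\sin$, they are bounded.
- For $\ln$, use $|\ln w|\le w+1/w\in K_{i-1}$.
- For $\arcsin$, use $1\le(1-w^2)^{-1/2}\le(1-w^2)^{-1}\in K_{i-1}$.
- For $\exp$, the argument $w=g_j$ has height $h_i-1$. So $w\in K_j\subset\mathcal B_{h_i-1}$, and $e^{\pm w}\in\mathcal B_{h_i}$.

The field constructed for the entry $g$ contains $1/g$ and all derivatives of $g$. This proves the first statement.

**Step 3: Special functions.** Let $\varphi\ne0$ solve an equation of the stated kind on an interval $I$. Let $Y_\varphi$ be the Wronskian matrix of a basis of solutions containing $\varphi$, and let $A_\varphi$ be the companion matrix. Put
$$\rho(t)=2+t^2+\sum_c(t-c)^{-2},$$
where $c$ runs over the finite endpoints of $I$. Then $\rho$ is convex on $I$, and $\|A_\varphi\|\le\rho^C$ there for some $C$. Gronwall's inequality gives $\|Y_\varphi(t)^{\pm1}\|\le\exp(\rho(t)^{C'})$.

For an argument $w=g_j$ we have $\rho(w)\in K_j\subset\mathcal B_{h_i-1}$. So the entries of $Y$ and $Y^{-1}$, and hence also $1/\det Y$, lie in $\mathcal B_{h_i}$. The induction goes through unchanged. ∎

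## C Proof of Theorem 4

**Statement 1.** For $n\in\mathbb Z$ let $R_n=N(|n|+2)^2$, where $N\ge1$ is so large that $\sum_n5/R_n<\eta$. By Theorem 3 there is $C$ such that, with $\Lambda_n=e_h(R_n^C)$, we have $|g|,|g'|\le\Lambda_n$ on at most $2\Lambda_n$ disjoint subintervals of $[n,n+1]$ of total length at least $1-1/R_n$.

Put $\ell_n=1/(R_n\Lambda_n)$. Choose a smooth $\chi:\mathbb R\to[0,1]$ supported in the interiors of these subintervals. We require that $\chi=1$ at those of their points that are at distance at least $\ell_n$ from the endpoints, and that $|\chi'|\le2/\ell_n$ on $[n,n+1]$.

On $[n,n+1]$, the function $\tilde g=\chi g$ differs from $g$ on a set of measure at most $5/R_n$, and $|\tilde g'|\le\Lambda_n+2R_n\Lambda_n^2$. Now apply (4).

**Statement 2.** Sufficiency is the theorem of [6]. It also follows from Theorem 5 with $s=Ne_k(1+x^2)$, where $k$ is large and $N\to\infty$.

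Conversely, let $|f-g|\le1$ with $g\in\mathcal E_h$. Given $x$, apply Theorem 3 with $R=|x|+4$. There are points $a\in[x+1,x+2]$ and $b\in[x+3,x+4]$ at which $|g|\le e_h(R^C)$. By convexity,
$$f'(x)\le\frac{f(b)-f(a)}{b-a}\le2e_h(R^C)+2.$$
Points to the left of $x$ give the corresponding lower bound. This implies (1) with a larger $h$.

**Statement 3.** Let $g\in\mathcal E_h$. For large $n$, apply Theorem 3 to $g'$ with $R=n+1$, and put $\Lambda=e_h(R^C)$. The part of $[n,n+1]$ that is not removed has length at least $1/2$ and at most $\Lambda+1$ components. It therefore contains an interval of length $\Lambda^{-2}$, on which $g$ varies by at most $1/\Lambda$.

On this interval, convexity gives $T'\ge(T(n)-T(0))/n>2\pi\Lambda^2$ once $n$ is large. So $\sin T$ takes both values $\pm1$ there, and $\sup|g-\sin T|\ge1-1/(2\Lambda)$. Let $n\to\infty$. ∎

## D Proof of Theorem 5

**Step 1: The choice of $\omega$.** Order lexicographically the integer pairs $(a,b)$ with $a\ge1$ and $|b|\le a^2$. From $(a,b)$ to the next pair, the exponent $a^4+ab$ increases by $a$ if $b<a^2$, and by $a(a+1)(2a+1)$ if $b=a^2$. The first exponent is $0$. Lemma 2 therefore gives $\omega\in[0,10]$ such that
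$$|L(a,b)-f(b/a)|\le10ae^{-a} \tag{9}$$
for all these pairs that satisfy $|f(b/a)|\le a$.

**Step 2: Rounding.** Let $n$ be an integer nearest to $y$. Put $\delta=e^{-s^6}$ and $w=1+e^{2\pi iy}$. Then $\operatorname{Re}w\ge0$ and $|w|=2|\cos\pi y|$. If $w\ne0$, its principal argument is $\pi(y-n)$, and so
$$r(y,s)-n=\frac1\pi\big(\operatorname{Arg}w-\operatorname{Arg}(w+\delta)\big). \tag{10}$$
Since $|w+t|\ge|w|$ for $t\ge0$, the difference of the arguments is at most $\delta/|w|$ in absolute value. Thus, for all $y$,
$$|\cos\pi y|\,|r(y,s)-n|\le\delta,\qquad|r(y,s)-n|\le1. \tag{11}$$
The second inequality is immediate from the definition of $r$.

**Step 3: The error.** Let $s$ satisfy the hypothesis, with $s_0$ large. Consider one term of (6), and let $a,b$ be integers nearest to $y,z$. Then $|a-s|\le1$ and $|b-sx|\le1$. Hence
$$|b|\le s^2/2+1\le a^2,\qquad|b/a-x|\le2(1+|x|)/s\le1,\qquad|f(b/a)|\le a,$$
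so (9) applies.

On the square $[a-1,a+1]\times[b-1,b+1]$, the exponent in $L$ is at most $2s^4$, and both partial derivatives of $L$ are bounded by $e^{s^5}$. By (11), replacing $L(r(y,s),r(z,s))$ with $L(a,b)$ changes the weighted term by at most $2e^{s^5-s^6}$.

The four weights in (6) are nonnegative and sum to 1. So $U$ differs from a convex combination of the four values $f(b/a)$ by at most
$$8e^{s^5-s^6}+10(s+1)e^{1-s}\le e^{-s/2}.$$
Together with the bound on $|b/a-x|$, this proves the theorem. ∎

## E Proof of Theorem 6

**Step 1: The winding number sums the peaks.** Let $n$ be an integer. On $[n,n+\frac12]$ we have $e^{\sin2\pi t}\ge1$, so $\operatorname{Re}\zeta\ge0$. Since $\zeta$ has no zeros, $\Phi$ varies there by at most $\pi$.

On $[n-\frac12,n]$ we have $e^{\sin2\pi t}\le1$, so $\operatorname{Re}(\zeta e^{-i(S+\gamma)})\ge0$. Hence $\Phi-S$ varies there by at most $\pi$. Since $S(n-\frac12)\le2$,
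$$\Phi(t)-\Phi(n-\tfrac12)\ge S(t)-6,\qquad t\in[n-\tfrac12,n].$$

The segment $[0,t]$ is covered by at most $2t+1$ of these half-unit intervals, and $S>0$. Adding the increments gives
$$\Phi(t)\ge\sum_{1\le n\le t}S(n)-6(2t+1)-\pi\ge\sum_{1\le n\le t}S(n)-22t,\qquad t\ge1. \tag{12}$$

**Step 2: The parameters.** Choose $\omega$ by Theorem 5, and then $T$ as in (7). Apply Lemma 1 to the function $T(n)+22n$ to obtain $\alpha,\beta$ and the integers $n_k$. Finally, choose $\gamma$ so that $\zeta$ has no zeros.

Every $t\ge1$ lies in some interval $[n_k,n_{k+1}]$. There (12) gives
$$\Phi(t)\ge S(n_k)-22n_{k+1}\ge T(n_{k+1})\ge T(t).$$
In particular, $\Phi(1+x^2)\ge T(|x|)$ for all $x$. By (7), $|G(x)-f(x)|<\varepsilon(x)$. Since $U$ is an everywhere defined real formula and $\Phi\in\mathcal L$, we also have $G\in\mathcal L$. ∎

## F Proof of Theorem 7

Put $M(a)=a\sin(\nu e^{a^2})$ and
$$V(y)=\cos^2(\pi y)\,M\big(2r(y,y)\big)+\sin^2(\pi y)\,M\big(2r(y+\tfrac12,y)-1\big),$$
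$$\psi(x)=V(e^x)+c_1\arctan e^x-e^{-x}-c_2.$$
The parameters are $\nu,c_1,c_2$.

**Step 1: A slow sequence.** We may assume that $T$ is unbounded. For $k\ge1$, let $b_k$ be the number of $j\in\{1,\dots,k\}$ with $\lceil2e^{T(j)}\rceil<k$. This sequence is nondecreasing and unbounded, $0\le b_k\le k$, and
$$b_{\lceil2e^{T(t)}\rceil}\le t,\qquad t\ge1. \tag{13}$$
By Lemma 2 there is $\nu\in[0,10]$ with $|M(k)-b_k|\le10ke^{-2k}$ for all $k\ge1$.

**Step 2: Comparison with a monotone function.** For $y>1$ outside $\frac12\mathbb Z$, let $n(y)$ be the nearest integer, and put
$$V_0(y)=\cos^2(\pi y)\,b_{2n(y)}+\sin^2(\pi y)\,b_{2n(y+1/2)-1}.$$
On $(k/2,(k+1)/2)$ this function moves monotonically from $b_k$ to $b_{k+1}$.

Differentiate (10) with $\delta=\delta(y)=e^{-y^6}$. We get
$$\frac{d}{dy}r(y,y)=\frac1\pi\operatorname{Im}\frac{\delta w'-\delta'w}{w(w+\delta)},\qquad\text{so}\qquad\cos^2(\pi y)\Big|\frac d{dy}r(y,y)\Big|\le\delta+|\delta'|.$$
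The same bound holds for $r(y+\frac12,y)$ with the weight $\sin^2\pi y$.

For large $y$ we have $|M'|\le e^{y^5}$ on $[2y-3,2y+3]$. Combining these bounds with (11) and Step 1 gives
$$|V-V_0|+|V'-V_0'|=O\big(y^5e^{y^5-y^6}+ye^{-4y}\big).$$
Hence, for large $y$,
$$V'(y)\ge-e^{-y},\qquad b_{\lfloor2y\rfloor}-1\le V(y)\le b_{\lceil2y\rceil}+1.$$
These inequalities extend to $y\in\frac12\mathbb Z$ by continuity.

**Step 3: The constants.** Choose $c_1>0$ so that $V'(y)+c_1/(1+y^2)\ge0$ for all $y\ge0$. Then $\psi'(x)\ge e^{-x}>0$, and $\psi(x)\to\pm\infty$ as $x\to\pm\infty$. So $\psi$ is an analytic diffeomorphism of $\mathbb R$.

Choose $c_2$ so that $\psi(x)\le b_{\lceil2e^x\rceil}$ for all $x$. By (13), $\psi(T(t))\le t$ for $t\ge1$, that is, $\psi^{-1}(t)\ge T(t)$. The last assertion of the theorem follows from (7). ∎
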